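# Order-Optimal Waiting Times for Safe Open Multi-Robot Lattice Formations Without a Manager

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a robot must wait to leave an open multi-robot system that has to stay connected and collision-free. The robots are double integrators in $\mathbb R^3$ with bounded speed and acceleration, and the team has at most $\bar N$ members. Requests to join or leave have average dwell time $\tau$ and chatter bound $N_0$. If the communication range exceeds 35 times the safety distance, then for any given $\tau>0$ and $N_0\ge1$ we construct a distributed policy that serves every request in time

$$O\big(\min\{\bar N^{1/3},\;N_0^{1/3}+\tau^{-1/2}\}\big).$$

The team starts in a solid or sheet-like lattice formation, and its permanent links form a chain. No link between remaining robots is ever dropped. A matching lower bound holds even for centralized policies that rewire freely. In a corridor of fixed width, by contrast, every deterministic distributed policy has a waiting time at least linear in the team size, whereas a manager keeps it bounded if the corridor is wide enough. The robots share a clock and a frame, message size is unrestricted, and the flights of non-members are not modeled.

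## I. INTRODUCTION

An open multi-robot system (OMRS) is a team whose membership changes while it operates. A typical case is a fleet of quadrotors on a mission that outlasts their batteries. A vehicle that asks to leave may be the only connection between two parts of the fleet. It must then stay until the others have closed the gap, and its battery reserve must cover the wait. It is therefore important to know how this wait depends on the size of the team and the frequency of requests, and whether a central coordinator is needed to keep it short.

Open networks were first studied for consensus [2], [3], and were modeled in [4] as switched systems of varying dimension under an average dwell-time condition. Şekercioğlu, De Carli and Dimarogonas [1] used this framework for double integrators with distance constraints. In their make-before-break scheme, a formation manager that knows the whole state establishes bridging edges before it lets a robot go. They obtain practical stability under a dwell-time condition which, on a chain of $N$ robots and with the other constants fixed, grows like $N^2$. They do not bound the time needed to establish a bridge. Other recent works treat Laplacian updates under joining and leaving [5], and safe admission under prescribed deadlines [6].

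Related problems arise in motion planning. Cascaded relocation restores connectivity after a node fails [7]. Sufficiently thick planar configurations of a fixed set of unlabeled robots can be reconfigured with constant stretch while staying connected [8]. Robots that circulate through a planar shape can take turns recharging [9]. These works do not give a waiting-time law for an unending stream of arbitrary departures under the rule of [1] that established links are kept.

In this paper, we establish such a law and decide when the manager can be removed.

1. If $d_{\max}>35d_{\min}$, solid and sheet-like lattice formations linked as a chain can be operated without a manager at any prescribed dwell time. The waiting time is $O(N_0^{1/3}+\tau^{-1/2})$, uniformly in the team size, although information travels only one hop per unit time. Safety needs no dwell time (Theorem 1).
2. For large teams, no formation, topology or policy does better, up to constants (Theorem 2). A team that guarantees a large waiting time $T$ can thus absorb bursts of order $T^3$ and sustain order $T^2$ requests per unit time, and no more.
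3. In a corridor of fixed width, every deterministic distributed policy has waiting time $\Omega(N)$, however large the fixed dwell time (Theorem 3).

The construction folds the chain along a Peano curve [11] and spreads vacancies as in sparse tables [13]. Robots move by dimension-order routing [12], [19], which we show can preserve every link. The manager is replaced by a rule in the spirit of gradient clock synchronization [14], [15], analyzed through a preserved modulus of continuity as in [18]. On a line, local rules of this kind are known to need buffers that grow with the network [16], [17], and Theorem 3 adapts the argument behind such bounds. Our main observation is that a folded chain escapes this obstruction: news crosses $\ell$ links in time $O(\sqrt\ell)$ by using spatial shortcuts.

*Notation:* $|\cdot|$ is the Euclidean norm, $\operatorname{med}$ is the median of three numbers, and $\operatorname{sat}_k(a)=\operatorname{med}(-k,a,k)$. A *site* is a point of $\mathbb Z^3$. A *lattice path* is a sequence of sites with unit steps.

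## II. MODEL AND PROBLEM FORMULATION

Each member $i\in\mathcal V(t)$ of the team obeys

$$\dot x_i=v_i,\qquad \dot v_i=u_i,\qquad |v_i|\le\bar v,\quad |u_i|\le\bar u, \tag{1}$$

with $x_i,v_i,u_i\in\mathbb R^3$. A member may ask to leave, and an outside applicant may ask to join. A *policy* chooses the inputs and the edges, and decides when each request is served. Membership changes only on request.

A released robot ceases to be part of the system. An admitted robot enters at rest, at a position chosen by the policy. Flights to and from the team are not counted in the waiting time.

### A. Interaction topology and inter-robot constraints

Let $\mathcal G(t)=(\mathcal V(t),\mathcal E(t))$ be the graph of established links. We consider three requirements, each at all times.

- **(C1)** $|x_i-x_j|>d_{\min}$ for all distinct members, whether linked or not.
- **(C2)** $\mathcal G(t)$ is connected, and $|x_i-x_j|<d_{\max}$ on each of its edges.
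- **(C3)** An edge disappears only when one of its endpoints is released.

A policy is *safe* if it meets (C1)–(C2), and *link-preserving* if it meets (C3).

**Definition 1.** A policy is *distributed* if each robot's actions depend only on the design parameters, the time, its own history and the messages it has received. All information about other members, sensed or transmitted, is obtained at integer times. At each such time it travels one hop, between members closer than $d_{\max}$, linked or not. Applicants communicate with a single member designated by the policy. A policy *with a manager* may use global information without delay.

### B. Problem formulation

**Assumption 1.** Bounded time intervals contain finitely many requests. Members and waiting applicants together number at most $\bar N$. At all times, some member has not asked to leave.

We apply the average dwell time of [10] to the requests.

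**Definition 2.** For an integer $N_0\ge1$ and $\tau>0$, a request sequence belongs to $\mathcal R(N_0,\tau)$ if every time interval of length $t$ contains at most $N_0+t/\tau$ requests.

There is no other restriction on which robots ask to leave. The objective is a safe policy that minimizes the largest waiting time over $\mathcal R(N_0,\tau)$. We show that the optimal order is

$$T^*:=\min\{\bar N^{1/3},\;N_0^{1/3}+\tau^{-1/2}\}. \tag{2}$$

## III. CONTROL DESIGN

Assume $d_{\max}>35d_{\min}$ and put $\delta=d_{\max}/35$.

### A. Constrained formation control

**1) Tracks.** Let $r$ be an odd integer, fixed in (3) below. Suppose a lattice path fills a box and joins two opposite corners. Given an axis, we may append its mirror image across the face normal to that axis at which it ends, traversed backwards. An odd number of successive copies again fills a box and joins opposite corners.

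Start from one site, and take $r$ copies along axes $1$, $2$ and $3$ in turn. Then repeatedly take three copies:

- along axes $1,2,3$ cyclically, for the *solid track*;
- along axes $1,2$ alternately, for the *sheet track*;
- along axis $1$, for the *corridor track*.

Each choice gives an injective lattice path $P(1),P(2),\dots$. We set $\theta=1/2$ for the sheet and $\theta=1/3$ otherwise.

For $l=1,2,3$, an *$l$-block* is a set of indices $\{jr^l+1,\dots,(j+1)r^l\}$. Its image is a row, a square layer or a cubic *cell*, respectively. The construction has the following properties.

- **(P1)** On an $l$-block, the first $l$ coordinates determine the site, coordinate $l$ is monotone, and the later coordinates are constant.
- **(P2)** Consecutive cells share a full face, so their union is a box.

Members are kept in a list, and consecutive members are linked. Between maneuvers, the $i$-th member rests at $6\delta P(\pi(i))$, where $\pi(i)$ is called its *index*. The *desired formation* is $\pi(i)=2i$. It is a portion of a face-centered cubic lattice, without vacancies.

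**2) Elementary moves.** Choose an integer $t_0\ge\max\{12\delta/\bar v,\sqrt{24\delta/\bar u}\}$. A *move* is a straight rest-to-rest motion of length at most $6\delta$ and duration $t_0$. The acceleration is constant in its first half and opposite in its second half. Moves satisfy the bounds in (1).

Each robot follows a reference $x_i^*$ made of moves, using

$$u_i=\ddot x_i^*-k_p(x_i-x_i^*)-k_v(v_i-\dot x_i^*),\qquad k_p,k_v>0 .$$

The tracking error starts at zero and therefore stays zero.

**3) Berths.** Several robots may share a site during a maneuver. Define the 36 *berths*

$$\mathcal B=\{(a,b,(a+b)\bmod 6): a,b\in\{0,\dots,5\}\}.$$

Distinct berths differ in at least two coordinates. A robot at site $s$ and berth $\beta$ has position $\delta(6s+\beta)$. We split $\mathcal B$ into three groups of twelve, called *forward*, *backward* and *waiting*, with $0$ in the waiting group.

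### B. Open-team reconfiguration

Time is divided into rounds of length $c_0r$, where $c_0=5\gamma+35t_0+8$ and $\gamma$ is the absolute constant of Lemma 4. Let $r$ be the least positive odd integer such that

$$k:=\lfloor r^3/300\rfloor\ \ge\ \min\{\bar N,\;N_0+c_0r/\tau\}. \tag{3}$$

**1) Segments and gates.** Put $S=126k$ and $M=\lceil\bar N/(42k)\rceil$. *Segment* $z\in\{1,\dots,M\}$ consists of the indices $(z-1)S+1,\dots,zS$.

The list of members is padded at its end with fictitious placeholders. Its first $K_1$ entries belong to segment 1, the next $K_2$ to segment 2, and so on. The $j$-th entry of segment $z$ has index

$$(z-1)S+\lceil jS/K_z\rceil. \tag{4}$$

Initially $K_z=63k$ for all $z$, which gives the desired formation.

*Gate* $g\in\{1,\dots,M\}$ is the upper end of segment $g$. In each round it accepts some departures from segment $g$ and chooses an integer flow $f_g\in[-k,k]$. The accepted robots are deleted from the list. Then $f_g$ entries pass from beyond the gate into segment $g$, or $|f_g|$ pass the other way if $f_g<0$. The order of the list never changes. Gate $0$ has zero flow. Members that are not accepted are called *staying*.

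Let $D_z(n)$ be the number of departures accepted from segment $z$ before round $n$. Let $F_g(n)$ be the sum of the flows at gate $g$ before round $n$. Define the *backlog*

$$B_g=\sum_{z\le g}D_z-F_g,\qquad B_0=0 .$$

Then

$$K_z=63k-D_z+F_z-F_{z-1}=63k-(B_z-B_{z-1}). \tag{5}$$

Let $e_n$ be the index of the last member at the start of round $n$. Index $p$ is *represented* by the first member whose index is at least $\min\{p,e_n\}$, denoted $R_n(p)$. Gate $g$ is operated by $R_n(gS)$.

After deciding in round $n$, gate $g$ issues the time-stamped *record* $(D_g(n+1),F_g(n+1))$. Each robot keeps and forwards the latest record it has received from each gate. All records are initially zero.

**2) The nearest-alarm rule.** Let $\hat B^g_h$ be the value of $B_h$ that gate $g$ computes from its records. A gate $h\in\{0,\dots,M\}\setminus\{g\}$ is an *alarm* for $g$ if

$$|\hat B^g_g-\hat B^g_h|\ge13k|g-h|^\theta .$$

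Breaking ties toward the smaller $h$, gate $g$ chooses

$$f_g=\begin{cases}k\operatorname{sgn}(\hat B^g_g-\hat B^g_h),&\text{if $h$ is its nearest alarm},\\[2pt] \operatorname{sat}_k(\hat B^g_g),&\text{if it has no alarm}.\end{cases} \tag{6}$$

It accepts the departure requests of segment $g$ that were pending at the start of the round, up to $k$ of them.

One safeguard overrides these choices. A segment $z$ with $K_z\notin[45k,81k]$ is *frozen*: none of its departures is accepted, and $f_{z-1}=f_z=0$. We show below that this never happens for sequences in $\mathcal R(N_0,\tau)$.

**3) Robot removal.** Accepted robots behind the last staying robot are released at once, last first. Every other member receives a *target* $\pi'(i)$. For a staying robot, this is its new index (4). For an accepted robot, it is the target of the next staying robot in the list.

The maneuver has three phases $l=1,2,3$ of $2r$ *ticks* each. In a tick of phase $l$, each robot changes coordinate $l$ of its site by one unit toward that of $P(\pi'(i))$. If the two already agree, the robot has *arrived* and waits. A tick is executed as follows.

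- **(a)** Robots exchange messages once. While two consecutive members have the same site and the same target, the earlier one is released. Just before that, its predecessor, if any, is linked to its successor.
- **(b)** At each site, robots take distinct berths in the group that matches their next step: forward, backward or waiting. If they already do, none of them changes berth.
- **(c)** All robots make their steps in one simultaneous move, keeping their berths.

A closing tick performs (a) and returns every robot to berth $0$. Step (a) releases only accepted robots, because a staying robot is the last one with its target.

**4) Robot addition.** After the maneuver, the last member admits the oldest applicants, up to $k$ of them. They replace the first placeholders, extend the chain, and receive a copy of its records.

**5) One round.** A round has four stages.

1. For $3\gamma r$ exchanges, the robots rest and forward what they know.
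2. The gates decide, and forwarding continues for $2\gamma r$ exchanges.
3. The removal maneuver is executed.
4. Applicants are admitted.

By Lemma 2 below, a tick takes time at most $1+5t_0$, so the stages fit into $c_0r$. If there is a manager, it replaces the forwarding in Stages 1 and 2.

## IV. SAFETY AND WAITING-TIME ANALYSIS

### A. Safety of one round

The next three lemmas hold for every request sequence satisfying Assumption 1.

**Lemma 1.** *In every round, $42k\le K_z\le83k$. The first index is at most $3$, and the indices of consecutive members differ by $1$, $2$ or $3$. The index of a staying robot changes by less than $252k$, and $|e_{n+1}-e_n|\le261k$. The targets satisfy*

$$0\le\pi'(i+1)-\pi'(i)\le3,\qquad|\pi'(i)-\pi(i)|\le r^3. \tag{7}$$

*Proof.* The count of a frozen segment does not change. Any other count lies in $[45k,81k]$ and changes by an amount in $[-3k,2k]$. This proves the first claim. Hence the $M$ segments hold all members and $1\le S/K_z\le3$, so (4) gives the spacing.

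Each segment retains at least $41k$ entries after the deletions, and $|f_g|\le k$. A staying robot therefore ends in its own segment or an adjacent one, and its index changes by less than $2S=252k$.

At most $2k$ consecutive robots are accepted. An accepted robot that has a target is thus within $6k$ indices of the next staying robot. Since $258k\le r^3$, we obtain (7). Likewise, the last staying robot starts within $6k$ indices of $e_n$, and admissions add at most $3k$. ∎

**Lemma 2.** *Robots at distinct berths of a site $s$ can be brought to any prescribed distinct berths in four moves. They remain in $\delta(6s+[0,5]^3)$, at mutual distances at least $\delta$.*

*Proof.* For a robot going from $(a,b,c)$ to $(a',b',c')$, draw an edge from $a$ to $b'$ in a bipartite multigraph. Its degrees are at most six. By Kőnig's edge-coloring theorem, the edges have colors $\zeta\in\{0,\dots,5\}$ such that edges with a common vertex have different colors. Use the moves

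$$(a,b,c)\to(a,b,\zeta)\to(a,b',\zeta)\to(a',b',\zeta)\to(a',b',c').$$

The coordinates held fixed are $(a,b)$, $(a,\zeta)$, $(b',\zeta)$ and $(a',b')$, respectively. Each of these pairs distinguishes the robots. ∎

**Lemma 3.** *The removal maneuver is well defined and satisfies (C1)–(C3). It releases all accepted robots and brings all staying robots to their targets.*

*Proof.* **Completion.** By (7) and (P2), the starting and target cells of a robot coincide or share a face. Each coordinate has to change by less than $2r$, so every robot arrives in every phase. At the end, robots with a common target are consecutive and share a site. Step (a) leaves only the staying one.

**There are enough berths.** Fix a phase $l$. Put two robots in the same *class* if they have the same target and their starting indices lie in the same $l$-block. A class is consecutive in the list. By (P1), its members agree during phase $l$ in all site coordinates except the $l$-th.

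After $\nu$ ticks, the members of a class that have arrived are those whose starting coordinate $l$ is within $\nu$ of its target value. They are consecutive, by the monotonicity in (P1). They also share a site and a target. So after step (a), each class has at most one member that has arrived.

We claim that at most twelve classes end phase $l$ at a given site $s$. By (P2), $s$ lies in the starting cell or the target cell of such a class. The starting cell is therefore the cell of $s$, its predecessor or its successor on the track. This gives three choices. For each choice, the coordinates of $s$ after the $l$-th determine the starting $l$-block.

At most $r^l$ robots start in that block. By (7), their targets differ by at most $3(r^l-1)$, so they meet at most four $l$-blocks. By (P1), each of these contains at most one site whose first $l$ coordinates are those of $s$. There are thus at most four possible targets, which proves the claim.

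Consequently, at most twelve robots wait at any site, and every phase starts with at most twelve robots per site. The robots that are about to step forward from a given site all started the phase at one common site, so there are at most twelve of them. The same holds for backward steps. Step (b) is therefore feasible by Lemma 2.

**Collision avoidance.** In step (b), robots at the same site are separated by Lemma 2. The boxes $\delta(6s+[0,5]^3)$ of different sites are at distance at least $\delta$.

In step (c), consider two robots. If their positions differ in a coordinate other than the $l$-th, they differ there by at least $\delta$. Otherwise their berths agree in two coordinates and hence coincide. The robots then make the same step, and their distance does not change. All distances therefore stay at least $\delta>d_{\min}$.

**Links.** Write $s=P(\pi(i))$ and $s'=P(\pi'(i))$. At any tick, coordinate $l$ of the site of robot $i$ equals

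$$\operatorname{med}(s_l-\nu_l,\;s'_l,\;s_l+\nu_l),$$

where $\nu_l$ is the number of completed ticks of phase $l$. This expression is $1$-Lipschitz in $(s_l,s_l')$ for the maximum norm.

For initially consecutive robots, the differences $\Delta s$ and $\Delta s'$ have norm at most $3$. At every tick, their sites are therefore at distance at most

$$\Big(\sum_l\max\{|\Delta s_l|,|\Delta s'_l|\}^2\Big)^{1/2}\le3\sqrt2 .$$

When a robot is released in step (a), its successor has the same site and target, and so visits exactly the sites that the released robot would have visited. The bridging edge thus inherits the bound for the rest of the maneuver.

Allowing for berths, every link has length at most

$$(18\sqrt2+5\sqrt3)\,\delta<34.2\,\delta<d_{\max}$$

during steps (a) and (b) and at both ends of step (c). During step (c), relative positions move along segments, so the bound holds by convexity. The graph is always a chain through all members, and an edge is removed only with an endpoint. ∎

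### B. Propagation of information

**Lemma 4.** *There is an absolute integer $\gamma$ with the following property. On the solid and sheet tracks, for $p<p'$, the sites $P(p)$ and $P(p')$ are joined within $P(\{p,\dots,p'\})$ by a lattice path of length at most*

$$\gamma r\max\big\{1,\;\big((p'-p)/r^3\big)^\theta\big\}.$$

*Proof.* Let $b=27$ for the solid and $b=9$ for the sheet, so that $b^\theta=3$. An aligned group of $b^j$ consecutive cells fills a box with sides at most $3^jr$. It can be crossed, including the step to the next index, in at most $3^{j+1}r$ steps.

Decompose the whole cells of $\{p,\dots,p'\}$ into maximal aligned groups. There are at most $2b$ groups of each size, and only sizes with $b^jr^3\le2(p'-p)$ occur. Summing the geometric series gives $O\big(r((p'-p)/r^3)^\theta\big)$ steps.

The remaining indices lie in at most two cells. An interval within a cell splits into at most five boxes: part of a row, whole rows, whole layers, whole rows, and part of a row. These add at most $30r$ steps. ∎

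**Lemma 5.** *On the solid and sheet tracks, the policy is distributed. When gate $g$ decides in round $n$, its record of gate $h$ accounts for all rounds before $n-\lfloor|g-h|^\theta\rfloor$.*

*Proof.* Call a period of $\gamma r$ exchanges a *jump*. Say that index $p$ holds a piece of information in round $n$ if $R_n(p)$ does. We use three facts.

(i) *One jump carries information $\gamma r$ steps along any lattice path in $P(\{1,\dots,e_n\})$.* Each such site is within two steps of the site of its representative. Representatives of adjacent sites are therefore at distance at most $5\cdot6\delta<d_{\max}$.

(ii) *One jump carries information from $p$ to every $p'$ with $|p-p'|\le r^3$.* Apply (i) and Lemma 4 to $\min\{p,e_n\}$ and $\min\{p',e_n\}$.

(iii) *Records held by $p$ just after the decisions of round $n$ are held by $p$ at the start of round $n+1$.* Consider $R_{n+1}(p)$ or, if it is a newcomer, the member that admitted it. By Lemma 1, the index of this robot in round $n$ differs from that of $R_n(p)$ by at most $4+3k+252k+261k\le2r^3$. It receives the records in Stage 2, by (ii).

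Now let gate $h$ issue a record in round $n'$, and put $\Lambda=1+\lfloor|g-h|^\theta\rfloor$. The first stages of rounds $n'+1,\dots,n'+\Lambda$ provide $3\Lambda$ jumps. By (iii), no progress is lost between them. Let $e$ be the least value of $e_n$ in these rounds. By Lemma 1, all indices from $e+\Lambda r^3$ on are represented by the last member throughout these rounds.

By (ii), $\Lambda$ jumps carry the record from $hS$ to $\min\{hS,e\}$. By Lemma 4, (i) and $S\le r^3$, another $\Lambda$ jumps carry it to $\min\{gS,e\}$. The last $\Lambda$ jumps carry it to $gS$. Gate $g$ thus holds the record when it decides in round $n'+\Lambda$, and afterwards. This is the stated bound.

It remains to check the local decisions. By (ii) and (iii), Stage 1 gives gate $g$ the requests of its segment and the current records of gates $g-1,g,g+1$. By (5), these suffice for the safeguard. The target of a robot is determined by robots and gates within $2S+6k\le r^3$ indices of it, so it is known after Stage 2. Steps (a) and (b) involve only the robots at one site and their neighbors in the chain, which are within range of that site. ∎

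### C. Bounded backlog and the main result

The next lemma shows that outdated information is enough to keep every segment well filled.

**Lemma 6.** *For a sequence in $\mathcal R(N_0,\tau)$, no segment is ever frozen, and every request pending at the start of a round is served in that round. In every round,*

$$|B_g-B_h|\le18k|g-h|^\theta\qquad\text{for all }g,h\in\{0,\dots,M\}. \tag{8}$$

*Proof.* We use induction on the round. Initially all backlogs vanish. Assume the claims for earlier rounds, and (8) at the start of the current one.

By (5) and (8), no segment is frozen. All pending requests were made within the preceding $c_0r$ units of time. By (3) and Assumption 1, there are at most $k$ of them, so all are served. In particular, at most $k$ robots leave the whole team in each round up to and including this one.

The difference $B_g-B_h$ involves only $F_g$, $F_h$, and the $D_z$ of the segments between the two gates. By Lemma 5, gate $g$ knows $F_g$ exactly and misses at most the last $|g-h|^\theta$ rounds of the other terms. In each missed round, $F_h$ changes by at most $k$, and so does the sum of all the $D_z$. Hence

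$$\big|(\hat B^g_g-\hat B^g_h)-(B_g-B_h)\big|\le2k|g-h|^\theta. \tag{9}$$

With a manager, (9) is immediate.

Fix an ordered pair $g\ne h$ and put $\ell=|g-h|$. Each backlog changes by an amount in $[-k,2k]$, so $B_g-B_h$ grows by at most $3k$. We need only consider the case

$$B_g-B_h>18k\ell^\theta-3k. \tag{10}$$

We show that $B_g$ then does not increase and $B_h$ does not decrease. Both statements are trivial for gate $0$.

Let $g\ge1$. By (9) and (10), $\hat B^g_g-\hat B^g_h>13k\ell^\theta$, so $g$ has an alarm within distance $\ell$. Let $q$ be any gate with $1\le m:=|q-g|\le\ell$. Applying (8) to $q$ and $h$, and using (10), gives

$$B_q-B_g<18k\big[(\ell+m)^\theta-\ell^\theta\big]+3k\le\big[18(\sqrt2-1)+3\big]k\,m^\theta .$$

The second inequality holds because $(\ell+m)^\theta-\ell^\theta$ decreases in $\ell$, while $\ell\ge m$ and $\theta\le1/2$. By (9),

$$\hat B^g_q-\hat B^g_g<12.5\,k\,m^\theta .$$

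Thus no alarm within distance $\ell$ calls for a negative flow. Rule (6) gives $f_g=k$. Since at most $k$ robots leave, $B_g$ does not increase.

Conditions (8)–(10) and the definition of an alarm are unchanged if all backlogs and estimates change sign and $g,h$ are interchanged. The same argument therefore gives $f_h=-k$ when $h\ge1$, and $B_h$ does not decrease. So (8) holds in the next round. ∎

**Theorem 1.** *Let $d_{\max}>35d_{\min}$, and fix $\bar N$, $N_0$ and $\tau>0$. Suppose that Assumption 1 holds and that the team starts at rest, linked as a chain, in the desired formation on the solid or sheet track. Then the policy of Section III is distributed, respects (1), and has the following properties.*

1. *It is safe and link-preserving for every request sequence.*
2. *For sequences in $\mathcal R(N_0,\tau)$, every request is served within time $CT^*$.*
3. *If such a sequence has no request after time $t_1$, then the team rests exactly in the desired formation from time $t_1+C\bar N^\theta$ on.*

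*The constant $C$ depends only on $d_{\max}$, $\bar v$ and $\bar u$. With a manager, properties 1–3 also hold on the corridor track.*

*Proof.* Lemma 5 shows that the policy is distributed, and all motion consists of moves. Lemma 3 gives property 1 during removals. Newcomers occupy distinct free sites, and their links have length at most $18\delta$.

By Lemma 6, the waiting time is at most $2c_0r$. Condition (3) holds if $r^3\ge300\bar N$. It also holds if $r^3\ge600(N_0+1)$ and $r^2\ge600c_0/\tau$. Hence $r=O(T^*)$, which proves property 2.

For property 3, wait $\lceil M^\theta\rceil$ rounds after the last request is served. By Lemma 5, from then on $\hat B^g_g=B_g$ for all $g$. Put $V=\max_g|B_g|$.

A gate without an alarm reduces $|B_g|$ by $\min\{k,|B_g|\}$. If an alarm $h$ makes a gate choose $f_g=k$, then (9) gives $B_g\ge B_h+11k$. Its new backlog thus lies in $[-V+10k,\,V-k]$. The case $f_g=-k$ is symmetric. Each round therefore replaces $V$ by at most $\max\{V-k,0\}$.

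By (8), $V\le18kM^\theta$, so all backlogs vanish after $O(M^\theta)$ rounds. By (4) and (5), the team is then in the desired formation and makes no further move. Finally, $k\ge r^3/600$, $\theta\ge1/3$ and $r=O(\bar N^{1/3})$ imply $rM^\theta=O(\bar N^\theta)$. ∎

**Remark 1 (redundant links).** Suppose $d_{\max}>35\kappa d_{\min}$ for an integer $\kappa$. Take $\delta=d_{\max}/(35\kappa)$ and link each member to its next $\kappa$ successors. Differences of list positions never increase, so the triangle inequality keeps these links in range. Theorem 1 then holds with a graph that is $\kappa$-connected whenever there are more than $\kappa$ members.

**Remark 2 (other shapes).** Let $\Psi:\mathbb R^3\to\mathbb R^3$ be a $C^2$ map with bounded second derivatives and $|y-y'|\le|\Psi(y)-\Psi(y')|\le L|y-y'|$. If $d_{\max}>35Ld_{\min}$, take $\delta=d_{\max}/(35L)$, apply $\Psi$ to all references, and enlarge $t_0$. Theorem 1 then holds for the deformed formation, such as a curved sheet, with $C$ depending also on $\Psi$.

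## V. LOWER BOUNDS

Neither result of this section requires (C3) or a particular formation.

### A. Optimality of the waiting time

**Theorem 2.** *Let $N$ robots obeying (1) start at any given positions satisfying (C1). Suppose a policy maintains (C2) and serves every request within time $T$, for all departure sequences in $\mathcal R(N_0,\tau)$ that satisfy Assumption 1. The policy may have a manager and may know the sequence in advance. Then*

$$\Big(1+\frac{2(d_{\max}+4\bar vT)}{d_{\min}}\Big)^3\ \ge\ \min\{N,\;N_0+T/\tau\}. \tag{11}$$

*In particular, for $N=\bar N$ we have $T+1\ge cT^*$, where $c>0$ depends only on $d_{\min}$, $d_{\max}$ and $\bar v$.*

*Proof.* Fix a robot $i$. Let $A$ be the set of other robots that start within $d_{\max}+4\bar vT$ of it. Balls of radius $d_{\min}/2$ around the robots are disjoint, so $A\cup\{i\}$ has at most as many elements as the left side of (11).

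Suppose (11) fails. Then some robot lies outside $A\cup\{i\}$. Let the $j$-th robot of $A$ ask to leave at time $\max\{0,(j-N_0)\tau\}$. This sequence belongs to $\mathcal R(N_0,\tau)$ and ends by time $T$.

At time $2T$, all of $A$ has been released, and no robot has moved more than $2\bar vT$. Every other remaining robot is therefore farther than $d_{\max}$ from $i$, contrary to (C2).

For the last claim, apply (11) with $T+1$ in place of $T$. Its left side is at most $C'(T+1)^3$. So either $C'(T+1)^3\ge\bar N$, or both $C'(T+1)^3\ge N_0$ and $C'(T+1)^2\ge1/\tau$. ∎

### B. A corridor requires a manager

For fixed $N_0$ and $\tau$, the corridor track fits in a corridor whose width does not depend on $\bar N$. By Theorem 1, a manager keeps the waiting time bounded there. No deterministic distributed policy can do so.

**Theorem 3.** *Fix $W,\tau>0$. Suppose a deterministic distributed policy, started from a given state with $N$ robots, is safe and keeps the team in $\mathbb R\times[0,W]^2$ for all departure sequences in $\mathcal R(1,\tau)$ that satisfy Assumption 1. If it serves all their requests within time $T$, then*

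$$T+1\ge c'N,$$

*where $c'>0$ depends only on $W$, $\tau$, $d_{\min}$, $d_{\max}$ and $\bar v$.*

*Proof.* We locate robots by their first coordinate. By (C1), there is a constant $\mu$ such that an interval of length $\ell\ge1$ never contains more than $\mu\ell$ robots. We may assume $N>\mu$. Let $I_0$ be the middle third of the interval spanned by the team at time $0$. Its length is $\ell_0\ge N/(3\mu)$. Define

$$w=\bar v+d_{\max},\qquad \eta=\frac1{32w\tau},\qquad b=2+\Big\lceil\frac{\mu}{2\eta}\Big\rceil,\qquad J=1+\Big\lfloor\frac\mu\eta\Big\rfloor,$$

$$\ell_j=\ell_0b^{-j},\qquad \Delta_j=\frac{\ell_j}{4w},\qquad \rho=(T/\tau+2)d_{\max}.$$

If $T+1<c'N$ with $c'$ small enough, then for all $j\le J$,

$$\ell_j\ge4,\qquad \Delta_j\ge\max\{2T,4\tau\},\qquad \rho+w<\ell_j/4. \tag{12}$$

Put $\sigma_j=\Delta_1+\dots+\Delta_j$. We construct a request sequence and nested intervals $I_j$ of length $\ell_j$ with the following properties at time $\sigma_j$:

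- no request is pending, and none was made in the last $\tau$ units of time;
- $I_j$ contains at most $(\mu-j\eta)\ell_j$ robots.

These hold for $j=0$ and are impossible for $j=J$, so the induction step will complete the proof.

Only robots in $I_0$ will ask to leave. The two initially extreme robots move at most $\bar v\sigma_J\le\ell_0/4$, so they remain on opposite sides of $I_0$. By (C2), every open subinterval of $I_0$ of length $d_{\max}$ therefore always contains a robot.

**The quiet run.** Assume the properties for $j$. First continue for time $\Delta_{j+1}$ with no requests. A robot that enters $I_j$ starts within $\ell_{j+1}/4$ of it, so at most $\mu\ell_{j+1}/2$ robots enter. At time $\sigma_{j+1}$, one of the $b$ equal half-open parts of $I_j$ thus contains at most

$$\Big(\mu-j\eta+\frac{\mu}{2b}\Big)\ell_{j+1}\le(\mu-j\eta+\eta)\ell_{j+1}$$

robots. Call this part $I_{j+1}$, and let $\xi$ be its midpoint.

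**The active run.** Now continue from time $\sigma_j$ with $Q=\lfloor\Delta_{j+1}/(2\tau)\rfloor$ departure requests, at times $\sigma_j,\sigma_j+\tau,\dots$. Each is made by a robot within $\rho$ of $\xi$. Such a robot is available, because at least $T/\tau+2$ robots lie there and at most $T/\tau+1$ requests are pending. By (12), all these requests are served by time $\sigma_{j+1}$, the last is made more than $\tau$ earlier, and

$$Q\ge\frac{\Delta_{j+1}}{4\tau}=2\eta\ell_{j+1}.$$

**Comparison.** Call a robot *affected* once its history differs between the two runs. By Definition 1, this happens only through its own request, or at an exchange at which it is within $d_{\max}$ of a previously affected robot in one of the runs. At time $\sigma_j+t$, every affected robot is therefore within $\rho+w(t+1)$ of $\xi$, in each run in which it is present.

By (12), affected robots stay inside $I_{j+1}$ up to time $\sigma_{j+1}$. The two runs then have the same robots outside $I_{j+1}$, and the active run has $Q$ fewer robots in total. In the active run, $I_{j+1}$ thus contains at most $(\mu-(j+1)\eta)\ell_{j+1}$ robots. This completes the induction. ∎

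## VI. CONCLUSIONS

We determined the optimal waiting time of a connected, collision-free open team in three dimensions, when the range exceeds 35 times the safety distance. Up to multiplicative and additive constants, it is $\min\{\bar N^{1/3},N_0^{1/3}+\tau^{-1/2}\}$. Solid and sheet-like lattice formations attain it without a manager and without dropping a link, for any prescribed dwell time. In a corridor of fixed width, deterministic policies without a manager cannot keep the waiting time bounded.

The policy is tuned to $N_0$ and $\tau$, and only safety is guaranteed if the requests exceed that load. Its messages carry one record per gate, and a departure may move every robot behind it in the list. We have not optimized the constants, the message size or the total distance traveled.
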